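# BURN-IN TIMES AND SINGULAR VALUES OF EVERYWHERE-POSITIVE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

A user of Markov chain Monte Carlo needs to know how many steps a poor starting distribution can cost. The usual answer comes from $L^2$ theory. Extending work of Schervish and Carlin (1992), Baxter and Rosenthal (1995, Theorem 1) showed that a chain with a stationary distribution, an everywhere-positive transition density and a compact Markov operator contracts mean-zero functions by a factor $\alpha<1$. If the initial density has $L^2$ norm $M$, the total variation distance after $n$ steps is then at most $M\alpha^n/2$. A burn-in of order $(\log M)/(1-\alpha)$ therefore suffices.

We determine how far this conclusion can be improved by using bounds on all the singular values $\alpha=\sigma_1\ge\sigma_2\ge\cdots$. Theorem 1 shows that the $\log M$ copies of $1/(1-\sigma_1)$ can be replaced, up to a universal factor, by a sum $1/(1-\sigma_1)+1/(1-\sigma_2)+\cdots$ of at most $\lceil\log_2M\rceil$ terms. Theorem 2 shows that, for every positive sequence of bounds on the singular values, a single reversible everywhere-positive chain attains this estimate up to a universal factor for all $M\ge5$.

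When the bounds tend to zero, Theorem 3 gives the exact leading term of the worst burn-in as $M\to\infty$. When they are summable, it gives the worst burn-in to within a bounded number of steps. In particular, for everywhere-positive chains satisfying the Hilbert–Schmidt condition discussed in both papers above, the burn-in is at most $(2+o(1))\log M/\log\log M$, and the constant 2 cannot be lowered.

For finite chains the bound of order $(\log M)/(1-\alpha)$ is classical (Diaconis and Stroock, 1991; Fill, 1991). Later work obtains a spectral gap under weaker conditions than compactness (Wang, 2014; Miclo, 2015), or estimates the gap of a trace-class operator (Qin, Hobert, and Khare, 2019). Better mixing bounds are available from Dirichlet eigenvalues of subsets (Goel, Montenegro, and Tetali, 2006), and from hitting times and related spectral sums (Hermon, 2019). Those bounds also control $L^2$ distance, for which Theorem 1 is false.

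The closest results we know are for finite chains. Jerison (2013, Theorem 1.4), following Fill (2009) and Miclo (2010), bounds the mixing time of a reversible chain with nonnegative spectrum by a multiple of $\sum 1/(1-\lambda)$, summed over *all* nontrivial eigenvalues. Jerison (2013) and Szehr, Reeb, and Wolf (2015) also treat nonreversible chains, by reducing $z^n$ modulo the characteristic or minimal polynomial. These estimates grow with the number of eigenvalues and give nothing when it is infinite. We borrow the idea of the reduction, and apply it to a polynomial of degree $O(\log M)$ that nearly annihilates the centered initial density.

We now fix notation. Let $P$ be a Markov transition function with invariant probability measure $\pi$. If $\nu$ has density $g$ with respect to $\pi$, let $Sg$ be the density of $\nu P$. The operator $S$ extends to a weak contraction of the complex spaces $L^1(\pi)$ and $L^2(\pi)$. It preserves
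$$H=\Big\{f\in L^2(\pi):\int f\,d\pi=0\Big\}.$$
Its *singular values* on $H$ are
$$\sigma_j=\inf\{\|S|_W\| :\ W\subset H \text{ a closed subspace of codimension less than } j\}.$$
These tend to zero exactly when $S$ is compact. If $S$ is compact and $P$ is reversible, they are the moduli of the eigenvalues.

We write $\|\mu-\pi\|=\sup_A|\mu(A)-\pi(A)|$. For $M>1$ and $0<\varepsilon<1$, the *burn-in time* is
$$\tau(M,\varepsilon)=\inf\{n\ge1:\ \|\nu P^n-\pi\|\le\varepsilon\ \text{ whenever }\ \|d\nu/d\pi\|_2\le M\},$$
and $\tau(M)=\tau(M,1/4)$.

Throughout, $1>s_1\ge s_2\ge\cdots\ge0$ is a given sequence. Define
$$N(M)=\min\{N\ge1:\ Ms_1\cdots s_N\le2^N\},\qquad T(M)=\sum_{j=1}^{N(M)}\frac1{1-s_j}.$$
Note that $N(M)\le\lceil\log_2M\rceil$.

**Theorem 1** *(a) Suppose $\sigma_j\le s_j$ for all $j$. Then for all $M>1$ and all integers $\ell\ge1$,*
$$\tau(M,2^{-\ell})\le27\,T(M)+\frac{21\ell+78}{1-s_1}.$$
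*In particular, $\tau(M)\le147\,T(M)$.*

*(b) Suppose $P$ is reversible and $S$ is compact. List the distinct nonzero eigenvalues of $S$ on $H$ as $\lambda_1,\lambda_2,\dots$ in order of nonincreasing modulus, followed by zeros if there are finitely many. Then (a) holds under the weaker assumption $|\lambda_j|\le s_j$ for all $j$.*

Part (a) needs neither positivity, compactness nor reversibility. The next result shows that its order cannot be improved.

**Theorem 2** *Suppose every $s_j$ is positive. There is a reversible chain on $\{0,1,2,\dots\}$, with all transition probabilities positive and $\sigma_j\le s_j$ for all $j$, such that*
$$\tau(M)\ge T(M)/36\quad\text{for every } M\ge5.$$

For the compact case, let
$$K(M)=\min\{K\ge1:\ Ms_1\cdots s_K\le1\}.$$

**Theorem 3** *Suppose every $s_j$ is positive and $s_j\to0$. Let $0<\varepsilon<1$. There is a constant $C$, depending only on $\varepsilon$ and the sequence, for which the following hold.*

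*(a) Every chain with $\sigma_j\le s_j$ for all $j$ satisfies*
$$\tau(M,\varepsilon)\le K(M)+C\,(s_1+\cdots+s_{K(M)})\quad\text{for all }M>1.$$
*As $M\to\infty$ the right side is $(1+o(1))K(M)$, and it is $K(M)+O(1)$ if $\sum s_j<\infty$.*

*(b) Some everywhere-positive chain, not necessarily reversible, has $\sigma_j\le s_j$ for all $j$ and $\tau(M,\varepsilon)\ge K(M)-C$ for all $M>1$.*

*(c) The reversible chain constructed for Theorem 2 has $\tau(M,\varepsilon)/K(M)\to1$ as $M\to\infty$.*

**Corollary to Theorem 3** *Let $0<r<\infty$. If $P$ has an everywhere-positive transition density with respect to $\pi$ and $\sum\sigma_j^r<\infty$, then for $0<\varepsilon<1$,*
$$\limsup_{M\to\infty}\ \tau(M,\varepsilon)\,\frac{\log\log M}{\log M}\le r.$$
*For some reversible chain satisfying these assumptions, the limit exists and equals $r$.*

Hilbert–Schmidt operators are the case $r=2$, and trace-class operators the case $r=1$. The three theorems are proved in Sections 1, 2 and 3 respectively.

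## 1. An Upper Bound from the Singular Values

This section contains the proof of Theorem 1. The plan is to split $S^nf$ into one part that is small in $L^1$ and another that is controlled in $L^2$. Lemma 1 supplies a polynomial of low degree that nearly annihilates $f$. Lemma 2 shows that some multiple of this polynomial is close to a single power of $z$.

For vectors in $H$, let $[v_1,\dots,v_k]=\det(\langle v_i,v_j\rangle)^{1/2}$ be the volume they span. Assume $\sigma_j\le s_j$ for all $j$. The restriction of $S$ to any finite-dimensional subspace of $H$ has $j$th singular value at most $\sigma_j$, so $S$ multiplies $k$-dimensional volumes by at most $s_1\cdots s_k$. Fix an integer $m\ge1$, and put $A=S^m$ and $a_j=s_j^m$. Then
$$[Av_1,\dots,Av_k]\le a_1\cdots a_k\,[v_1,\dots,v_k].\tag{1}$$

Estimates of the following kind underlie the superlinear convergence of Krylov subspace methods; see Moret (1997).

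**Lemma 1.** *For each $f\in H$ and $N\ge1$ there is a polynomial $q(z)=\prod_{j=1}^N(z-\theta_j)$ such that $\|q(A)f\|_2\le a_1\cdots a_N\|f\|_2$ and*
$$\max_j|\theta_j|\le a_1,\qquad\sum_{j=1}^N\frac{|\theta_j|}{1-|\theta_j|}\le\sum_{j=1}^N\frac{a_j}{1-a_j},\qquad\prod_{j=1}^N\frac1{1-|\theta_j|}\le\prod_{j=1}^N\frac1{1-a_j}.\tag{2}$$

**Proof.** Let $E$ be the span of $f,Af,\dots,A^{N-1}f$, let $d=\dim E$, and let $\Pi$ be the orthogonal projection onto $E$. Put $B=\Pi A|_E$ and $q(z)=z^{N-d}\det(zI-B)$.

If $d<N$, then $E$ is invariant under $A$, and $q(A)f=0$ by the Cayley–Hamilton theorem. Suppose $d=N$. We have $B^kf=A^kf$ for $k<N$, and $B^Nf=\Pi A^Nf$. Since $q(B)=0$, it follows that $q(A)f=(I-\Pi)A^Nf$. Computing volume as base times height, and using (1),
$$\begin{aligned}
[f,\dots,A^{N-1}f]\,\|q(A)f\|_2&=[f,\dots,A^Nf]\\
&\le\|f\|_2\,[Af,\dots,A^Nf]\\
&\le\|f\|_2\,a_1\cdots a_N\,[f,\dots,A^{N-1}f].
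\end{aligned}$$
This gives the first assertion.

Order the $\theta_j$ by nonincreasing modulus. For $k\le d$, Schur triangularization gives orthonormal vectors $v_1,\dots,v_k$ spanning a $B$-invariant subspace with eigenvalues $\theta_1,\dots,\theta_k$. Projection does not increase volume, so
$$|\theta_1\cdots\theta_k|=[Bv_1,\dots,Bv_k]\le a_1\cdots a_k.$$
For $k>d$ the product on the left is zero. By the lemma of Weyl (1949), these inequalities between the partial products of two nonincreasing nonnegative sequences imply $\sum_j|\theta_j|^p\le\sum_ja_j^p$ for every $p>0$. Summing over $p=1,2,\dots$, with weights $1$ and $1/p$ respectively, gives the last two parts of (2). The first part is the case $k=1$. ∎

For a polynomial or power series $u$, let $\|u\|_*$ be the sum of the moduli of its coefficients. This norm is submultiplicative, and it bounds the norm of $u(A)$ on both $L^1(\pi)$ and $L^2(\pi)$. The truncation of a reciprocal series in the next proof is a device familiar from the power sum method of Turán (1984).

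**Lemma 2.** *Let $q(z)=\prod_{j=1}^N(z-\theta_j)$ with $\theta=\max_j|\theta_j|<1$, and let $\ell\ge1$ be an integer. There are a polynomial $u$ and a positive integer*
$$n\le N+25\sum_{j=1}^N\frac{|\theta_j|}{1-|\theta_j|}+\frac{6(\ell+3)}{1-\theta}$$
*such that $\|z^n-uq\|_*\le2^{-\ell}$ and $\|u\|_*\le2\prod_j(1-|\theta_j|)^{-1}$.*

**Proof.** We begin with small zeros. Let $w_1,\dots,w_d$, where $d\ge0$, have modulus at most $1/4$. Put $w=\sum|w_j|$, and let $h\ge1$ be an integer. Write
$$\phi(x)=\prod_j(1-w_jx),\qquad 1/\phi(x)=\sum_{i\ge0}c_ix^i.$$
For $0\le y\le1/4$ we have $1+y\le2^{2y}$ and $(1-2y)^{-1}\le2^{4y}$. Hence
$$\|\phi\|_*\le2^{2w},\qquad\sum_i2^i|c_i|\le\prod_j(1-2|w_j|)^{-1}\le2^{4w}.$$
Let $k=\lfloor6w\rfloor+h$ and $\psi(x)=\sum_{i\le k}c_ix^i$. Then
$$\|1-\phi\psi\|_*\le\|\phi\|_*\sum_{i>k}|c_i|\le2^{6w-k-1}\le2^{-h}.$$
Thus $G(z)=z^{d+k}\phi(1/z)\psi(1/z)$ is a monic multiple of $\prod_j(z-w_j)$, and
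$$\deg G\le h+\sum_j(1+6|w_j|),\qquad\|z^{\deg G}-G\|_*\le2^{-h}.\tag{3}$$

In the general case, let $i(j)$ be the least $i\ge0$ with $|\theta_j|^{2^i}\le1/4$, and let $J=\max_ji(j)$. For $0\le i\le J$, construct $G_i$ as above from the numbers $\theta_j^{2^i}$ with $i(j)=i$, using $h_i=\ell+2+J-i$. The monic polynomial
$$U(z)=\prod_{i=0}^JG_i(z^{2^i})$$
is divisible by $q$. Let $n=\deg U$ and $u=U/q$. By (3),
$$\|z^n-U\|_*\le\prod_i(1+2^{-h_i})-1\le\exp(2^{-\ell-1})-1\le2^{-\ell}.$$
In particular $\|U\|_*\le2$. The bound on $\|u\|_*$ now follows from the identity of power series
$$x^{n-N}u(1/x)=x^nU(1/x)\prod_j(1-\theta_jx)^{-1}.$$

It remains to bound $n$. By (3),
$$n\le\sum_{j=1}^N2^{i(j)}\big(1+6|\theta_j|^{2^{i(j)}}\big)+\sum_{i=0}^J2^ih_i.$$
If $i(j)=0$, the $j$th term of the first sum is $1+6|\theta_j|$. If $i(j)\ge1$, then $|\theta_j|>1/4$ and $2^{i(j)-1}\log(1/|\theta_j|)<\log4$, so $2^{i(j)}\le2.8/(1-|\theta_j|)$. The $j$th term is then at most
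$$\frac7{1-|\theta_j|}\le1+\frac{25|\theta_j|}{1-|\theta_j|}.$$
The second sum is at most $2^{J+1}(\ell+3)\le6(\ell+3)/(1-\theta)$. ∎

Now set $t_j=s_j/(1-s_j)$, so that $1+t_j=1/(1-s_j)$.

**Lemma 3.** *Suppose $\sigma_j\le s_j$ for all $j$. If the positive integers $m,N$ satisfy $Mt_1\cdots t_N\le m^N$, then for every integer $\ell\ge1$,*
$$\tau(M,2^{-\ell})\le mN+25\sum_{j=1}^Nt_j+(7\ell+26)(m+t_1).$$

**Proof.** Let $\|d\nu/d\pi\|_2\le M$ and $f=d\nu/d\pi-1$. Then $f\in H$, $\|f\|_1\le2$ and $\|f\|_2\le M$. Since $1-s_j^m\ge m(1-s_j)s_j^{m-1}$, we have
$$\frac{a_j}{1-a_j}\le\frac{t_j}m.\tag{4}$$
Take $q$ from Lemma 1. Take $u$ and $n$ from Lemma 2, with $\ell+1$ in place of $\ell$. Write $A^nf=f_1+f_2$, where $f_2=u(A)q(A)f\in H$. The two lemmas and (4) give
$$\|f_1\|_1\le2^{-\ell-1}\|f\|_1\le2^{-\ell},\qquad\|f_2\|_2\le2M\prod_{j=1}^N\frac{a_j}{1-a_j}\le2.$$
Let $k=\lceil(\ell+1)/(1-s_1)\rceil$. Then $\|S^kf_2\|_1\le\|S^kf_2\|_2\le2s_1^k\le2^{-\ell}$, and so
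$$\|\nu P^{mn+k}-\pi\|=\tfrac12\|S^kf_1+S^kf_2\|_1\le2^{-\ell}.$$
Finally $k\le(\ell+2)(m+t_1)$, while Lemma 2, (2) and (4) give
$$mn\le mN+25\sum_{j=1}^Nt_j+6(\ell+4)(m+t_1).$$
Adding these bounds completes the proof. ∎

To prove Theorem 1(a), take $N=N(M)$ and $T=T(M)$. By the inequality of arithmetic and geometric means,
$$Mt_1\cdots t_N\le2^N\prod_{j=1}^N\frac1{1-s_j}\le(2T/N)^N.$$
So Lemma 3 applies with $m=\lceil2T/N\rceil$. We have $mN\le2T+N$ and $\sum_{j\le N}t_j=T-N$. Since $T/N\le1/(1-s_1)$, we also have $m+t_1\le3/(1-s_1)$. Part (a) follows.

For part (b), fix $f$, and replace $H$ by the closed span of the projections of $f$ onto the eigenspaces of $S$, including its kernel. This subspace contains $f$ and is invariant. Each eigenvalue occurs in it at most once, so the $j$th singular value of $S$ on it is at most $|\lambda_j|$. The preceding argument applies there without change.

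**Remarks**

(I) On a finite state space with at least two points and smallest stationary probability $\pi_*>0$, the choice $M=\pi_*^{-1/2}$ covers every initial distribution. If $\sigma_1<1$, the usual mixing time therefore satisfies
$$t_{\rm mix}\le147\sum_{j=1}^{\lceil\frac12\log_2(1/\pi_*)\rceil}\frac1{1-\sigma_j}.$$
For lazy random walk, Theorem 1 gives the correct orders $\log d$ on a bounded-degree expander with $d$ vertices and $d^2$ on the $d$-cycle. Part (b) gives the correct order $d\log d$ on $\{0,1\}^d$.

(II) Theorem 1 has no analogue for $L^2$ distance. On two points, one of mass $M^{-2}$, let $P(x,\cdot)=\alpha\delta_x+(1-\alpha)\pi$ with $0<\alpha<1$. Taking $s_j=\sigma_j$ gives $s_2=0$, so $T(M)\le1+1/(1-\alpha)$. Starting from that point, however, $\|S^nf\|_2=\alpha^n\sqrt{M^2-1}$.

(III) The initial density $g$ need not be square-integrable. If $\nu(g>L)\le\varepsilon<1/2$, conditioning on $\{g\le L\}$ moves $\nu$ by at most $\varepsilon$ and gives a density bounded by $2L$. Hence $\|\nu P^n-\pi\|\le2\varepsilon$ for $n\ge\tau(\sqrt{2L},\varepsilon)$.

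## 2. A Matching Example

Here we construct the chain of Theorem 2. It drifts toward $0$ one level at a time, and spends a time of order $1/(1-s_j)$ at level $j$. Strongly biased birth-and-death chains are a standard source of slow examples; see Ding, Lubetzky, and Peres (2010) and Jerison (2013). Our task is to make the bias strong enough to control each singular value, while leaving as much stationary mass as possible at the high levels.

Put $s_0=1$. For $j\ge1$ let
$$d_j=\frac{2(1-s_j)}{2-s_j},\qquad b_j=\frac{d_js_js_{j+1}}{16},$$
and let $b_0=d_1s_1/16$. The $d_j$ are nondecreasing and lie in $(0,1)$. Define a probability measure $\pi$ by $\pi(j)b_j=\pi(j+1)d_{j+1}$. Then $\pi(j+1)\le\pi(j)/16$, so $\pi(0)\ge15/16$. For $k\ge1$,
$$\pi(k)=\pi(0)\,\frac{d_1}{d_k}\prod_{j=1}^k\frac{s_{j-1}s_j}{16}\ \ge\ \frac{15}{16}\,\frac{d_1}{d_k}\prod_{j=1}^k\Big(\frac{s_j}4\Big)^2.\tag{5}$$

For $j\ge0$ let $V(j)=\prod_{i=1}^j(4/s_i)$ and $\eta_j=d_1b_j/V(j)$. For $i\ne j$ define
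$$P(i,j)=b_i1_{\{j=i+1\}}+d_i1_{\{j=i-1\}}+\eta_i\eta_j\pi(j),$$
where the middle term is absent for $i=0$. Choose $P(i,i)$ so that each row sums to 1. We check below that it is positive. The matrix $P$ satisfies detailed balance with respect to $\pi$.

Call the transitions coming from the last term *extra jumps*. Since $V\ge1$ and $\sum_j\eta_j\pi(j)V(j)\le1$, their total probability from $i$ is at most $\eta_i$. Also $\eta_i\le b_i$ and $\eta_i\le d_14^{-i}$.

**Lemma 4.** *All entries of $P$ are positive, and $\sigma_k\le s_k$ for all $k\ge1$.*

**Proof.** Let $R(i)=V(i)^{-1}\sum_{j\ne i}P(i,j)V(j)$. For $i\ge1$,
$$R(i)\le\tfrac12d_is_i+b_i,\qquad1-d_i-2b_i\le P(i,i)\le1-d_i-b_i.$$
Using the definition of $d_i$ and the bound $b_i\le s_i^2/16$, we obtain
$$P(i,i)+R(i)\le s_i,\qquad P(i,i)-R(i)\ge\frac{s_i^2}{2-s_i}-3b_i>0.$$
Moreover $R(0)\le5/16<7/8\le P(0,0)$. Thus every entry of $P$ is positive.

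Reversibility gives $S=P$. Together with the inequality
$$2|f(i)f(j)|\le|f(i)|^2\frac{V(j)}{V(i)}+|f(j)|^2\frac{V(i)}{V(j)},$$
it also gives
$$\Big|\sum_{i\ne j}\pi(i)P(i,j)f(j)\overline{f(i)}\Big|\le\sum_i\pi(i)R(i)|f(i)|^2.$$
Therefore $S$ is nonnegative definite, and $\langle Sf,f\rangle\le s_k\|f\|_2^2$ whenever $f$ vanishes on $\{0,\dots,k-1\}$.

Let $W$ consist of the functions in $H$ that are constant on $\{0,\dots,k-1\}$. It has codimension $k-1$ in $H$. For $g\in W$ and $f=g-g(0)$,
$$\langle Sg,g\rangle=\langle Sf,f\rangle-|g(0)|^2\le s_k\big(\|g\|_2^2+|g(0)|^2\big)-|g(0)|^2\le s_k\|g\|_2^2.$$
So the spectral subspace of $S|_H$ for $(s_k,1]$ meets $W$ only in zero, and has dimension less than $k$. On its orthogonal complement in $H$, the nonnegative definite operator $S$ has norm at most $s_k$. ∎

We turn to the lower bound. Put $F(k)=\sum_{j=1}^k1/d_j$, with $F(0)=0$. We claim that for $k\ge1$,
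$$\pi(k)\ge M^{-2}\quad\Longrightarrow\quad\tau(M)\ge F(k)/2.\tag{6}$$
Consider the bounded nondecreasing function $F_k(j)=F(\min(j,k))$. From $j$, ordinary downward steps reduce its expectation by at most 1. Extra jumps reduce it by at most $\eta_jF(j)\le j4^{-j}\le1/4$. Hence $PF_k\ge F_k-5/4$, and
$$F(k)\big(1-P^n(k,0)\big)\ge P^nF_k(k)\ge F(k)-5n/4.$$
For $n\le F(k)/2$ this gives $P^n(k,0)\le5/8$, so $\|P^n(k,\cdot)-\pi\|\ge5/16$. The density of $\delta_k$ has $L^2$ norm $\pi(k)^{-1/2}$, which proves (6).

Now fix $M\ge5$, and write $N=N(M)$ and $T=T(M)$. Since $1/(1-s_j)\le2/d_j$, we have $T\le2F(N)$.

Suppose first that $N\le3$. If $s_1\le3/4$, then $T\le12\le12\,\tau(M)$. If $s_1>3/4$, then $\pi(1)=\pi(0)s_1/16>1/25$, and (6) gives $\tau(M)\ge F(1)/2\ge T/12$.

Suppose next that $N\ge4$, and let $L=\lfloor(N-1)/3\rfloor$. Then $N\le6L$, so $F(N)\le6F(L)$. Let $k$ be the largest index in $\{1,\dots,L\}$ with $d_k\le2^kd_1$. Then
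$$F(L)-F(k)\le\sum_{j>k}\frac{2^{-j}}{d_1}\le\frac{F(k)}2,$$
and therefore $T\le18F(k)$. Because $3k<N$, the minimality of $N$ gives
$$\prod_{j=1}^k\frac{s_j}4\ \ge\ 2^k\prod_{j=1}^k\Big(\frac{s_j}2\Big)^3\ \ge\ 2^k\prod_{j=1}^{3k}\frac{s_j}2\ >\ \frac{2^k}M.$$
By (5), $\pi(k)\ge\frac{15}{16}2^kM^{-2}\ge M^{-2}$. Now (6) yields $\tau(M)\ge T/36$, which proves Theorem 2.

**Remark** One cannot require $\sigma_j=s_j$ in Theorem 2. Take $M=4^n$ and $s_1=\cdots=s_n=1/2$, and let the remaining $s_j$ be at most $1/M$ and tend to zero. Then $T(M)=2n$. A reversible chain with exactly these singular values has at most two distinct eigenvalues of modulus $1/2$, so Theorem 1(b) bounds its $\tau(M)$ independently of $n$.

## 3. The Compact Case

We now prove Theorem 3 and its corollary. When $s_j\to0$, changing each $s_j$ by a constant factor has little effect on the number of factors needed to cancel $M$. This allows us to take $m=1$ in Lemma 3. Write $K=K(M)$, which tends to infinity with $M$.

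For part (a), let $\Lambda=t_1+\cdots+t_K$ and $N=K+\lceil\Lambda\rceil$. Suppose $M$ is so large that $t_K\le1/e$. Since $t_j=s_j(1+t_j)$,
$$Mt_1\cdots t_N\le(Ms_1\cdots s_K)\,e^{\Lambda}e^{-\lceil\Lambda\rceil}\le1.$$
Lemma 3 with $m=1$ gives
$$\tau(M,2^{-\ell})\le K+51\Lambda+26+\frac{7\ell+26}{1-s_1}.$$
Choose $\ell$ with $2^{-\ell}\le\varepsilon$. Since $\Lambda\le(s_1+\cdots+s_K)/(1-s_1)$ and $s_1>0$, this proves (a) for large $M$. As $\tau(M,\varepsilon)$ is nondecreasing in $M$, the remaining values are covered by enlarging $C$.

Both lower bounds use the following observation.

**Lemma 5.** *Suppose a chain on $\{0,1,2,\dots\}$ with invariant probability measure $\pi$ satisfies $P(j,\{0,\dots,j-2\})\le4^{-j}$ for $j\ge2$. For each $\varepsilon\in(0,1)$ there is an integer $k_0$ such that $\tau(M,\varepsilon)\ge k-k_0$ whenever $\pi(k)\ge M^{-2}$.*

**Proof.** Choose $k_0$ with $\pi(\{0,\dots,k_0-1\})-4^{-k_0}>\varepsilon$, and start the chain at $k>k_0$. Until it first drops by more than one level, its position at time $n$ is at least $k-n$. The probability of such a drop in the first $k-k_0$ steps is thus at most $\sum_{j>k_0}4^{-j}<4^{-k_0}$. Without such a drop, the chain is at level $k_0$ or above at time $k-k_0$. Hence $\|P^{k-k_0}(k,\cdot)-\pi\|>\varepsilon$. Since the distance to $\pi$ is nonincreasing in time, the lemma follows. ∎

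For part (b), choose $h\ge1$ with $s_{h+1}\le s_1/3$. Let $\pi(j)$, for $j\ge0$, be proportional to $(s_{h+1}\cdots s_{h+j})^2$. Then $\pi(0)\ge8/9$. Put $\xi(i)=4^{-i}$ and $c=\sum_i\xi(i)\pi(i)\ge8/9$, and define
$$\rho(j)=\frac{\pi(j)-(1-\xi(j+1))\pi(j+1)}c,\qquad P(i,j)=(1-\xi(i))1_{\{j=i-1\}}+\xi(i)\rho(j).$$
The numbers $\rho(j)$ are positive and sum to 1. So $P$ is an everywhere-positive transition matrix, and $\pi P=\pi$ by the definition of $\rho$.

Write $Pf=Df+\rho(f)\xi$, where $Df(0)=0$ and $Df(i)=(1-\xi(i))f(i-1)$ for $i\ge1$. The functional $\rho(f)=\sum_j\rho(j)f(j)$ is bounded on $L^2(\pi)$ because $\rho\le\pi/c$. Also
$$\|Df\|_2^2\le\sum_{j\ge0}s_{h+j+1}^2\,\pi(j)|f(j)|^2.$$
For $f\in H$, the function $Pf$ has mean zero, so $|\rho(f)|\le\|Df\|_2/c$. Hence
$$\|Pf\|_2\le3\|Df\|_2\le s_1\|f\|_2.$$
For $k\ge2$, impose on $f\in H$ the $k-1$ conditions $\rho(f)=0$ and $f(j)=0$ for $0\le j<k-2$. Then
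$$\|Pf\|_2=\|Df\|_2\le s_{h+k-1}\|f\|_2\le s_k\|f\|_2.$$
Thus $P|_H$ is compact, with $k$th singular value at most $s_k$. Its adjoint $S|_H$ has the same singular values.

If $k=K-h-2\ge0$, the minimality of $K$ gives
$$s_{h+1}\cdots s_{h+k}\ge s_1\cdots s_{K-2}>\frac1{Ms_{K-1}}\ge\frac3M.$$
So $\pi(k)\ge M^{-2}$, and Lemma 5 gives $\tau(M,\varepsilon)\ge K-h-2-k_0$. This inequality is trivial if $K<h+2$, so (b) is proved.

For part (c), the chain of Section 2 satisfies the hypothesis of Lemma 5, since $\eta_j\le4^{-j}$. Fix $0<\delta<1$ and let $k=\lfloor(1-\delta)K\rfloor$. For large $M$, (5) and the inequality $Ms_1\cdots s_{K-1}>1$ give
$$M^2\pi(k)\ge\tfrac{15}{16}\,d_1\,16^{-k}\,s_k^{-2(K-1-k)}.$$
The right side tends to infinity, because $K-1-k\ge\delta K-1$ and $s_k\to0$. By Lemma 5, $\liminf\tau(M,\varepsilon)/K\ge1-\delta$. Letting $\delta\to0$ and using (a) proves (c).

Finally we deduce the corollary. Under its assumptions $S$ is compact, so $\sigma_1<1$ by Baxter and Rosenthal (1995, Theorem 1(a)). Since the $\sigma_j$ are nonincreasing, $\sigma_j\le C_1j^{-1/r}$ for some $C_1>0$. For the upper bound, apply Theorem 3(a) with
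$$s_j=\min\big(\tfrac12(1+\sigma_1),\ C_1j^{-1/r}\big).$$
For the example, apply Theorem 3(c) with
$$s_j=\tfrac12\big(j\log^2(j+2)\big)^{-1/r},$$
for which $\sum s_j^r<\infty$. In both cases $\log(1/s_j)\sim r^{-1}\log j$. Hence $-\log(s_1\cdots s_K)\sim r^{-1}K\log K$, and $K(M)\sim r\log M/\log\log M$, as required.

**Remark** If $s_j=\gamma^j$ with $0<\gamma<1$, then Theorem 3 shows that, for fixed $\varepsilon$, the worst burn-in among chains with $\sigma_j\le s_j$ is
$$\sqrt{2\log M/\log(1/\gamma)}+O(1).$$
The bound based on $\sigma_1$ alone gives $\log M/\log(1/\gamma)+O(1)$.

## References

J.R. Baxter and J.S. Rosenthal (1995), Rates of convergence for everywhere-positive Markov chains. Stat. Prob. Lett. **22**, 333–338.

P. Diaconis and D. Stroock (1991), Geometric bounds for eigenvalues of Markov chains. Ann. Appl. Prob. **1**, 36–61.

J. Ding, E. Lubetzky, and Y. Peres (2010), Total variation cutoff in birth-and-death chains. Prob. Theory Rel. Fields **146**, 61–85.

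J.A. Fill (1991), Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. Ann. Appl. Prob. **1**, 62–87.

J.A. Fill (2009), On hitting times and fastest strong stationary times for skip-free and more general chains. J. Theor. Prob. **22**, 587–600.

S. Goel, R. Montenegro, and P. Tetali (2006), Mixing time bounds via the spectral profile. Electron. J. Prob. **11**, 1–26.

J. Hermon (2019), Some inequalities for reversible Markov chains and branching random walks via spectral optimization. arXiv:1908.08525.

D. Jerison (2013), General mixing time bounds for finite Markov chains via the absolute spectral gap. arXiv:1310.8021.

L. Miclo (2010), On absorption times and Dirichlet eigenvalues. ESAIM Prob. Stat. **14**, 117–150.

L. Miclo (2015), On hyperboundedness and spectrum of Markov operators. Invent. Math. **200**, 311–343.

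I. Moret (1997), A note on the superlinear convergence of GMRES. SIAM J. Numer. Anal. **34**, 513–516.

Q. Qin, J.P. Hobert, and K. Khare (2019), Estimating the spectral gap of a trace-class Markov operator. Electron. J. Stat. **13**, 1790–1822.

M.J. Schervish and B.P. Carlin (1992), On the convergence of successive substitution sampling. J. Comp. Graph. Stat. **1**, 111–127.

O. Szehr, D. Reeb, and M.M. Wolf (2015), Spectral convergence bounds for classical and quantum Markov processes. Comm. Math. Phys. **333**, 565–595.

P. Turán (1984), On a new method of analysis and its applications. Wiley, New York.

F.-Y. Wang (2014), Criteria of spectral gap for Markov operators. J. Funct. Anal. **266**, 2137–2152.

H. Weyl (1949), Inequalities between the two kinds of eigenvalues of a linear transformation. Proc. Nat. Acad. Sci. U.S.A. **35**, 408–411.
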